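# Bayesian MAML Is Better than MAML: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Chen (2022) compared model-agnostic meta learning (MAML) with Bayesian MAML (BaMAML) in meta linear regression. Their main result has two parts. BaMAML attains a smaller optimal population risk, and in the linear centroid model its statistical error has a strictly smaller dominating constant. We give a short proof of both parts. The key observation is that the BaMAML weight matrix is a multiple of a matrix $D$ with $0\preceq D\preceq I$, so its second moment is bounded by its first. One Gaussian integration by parts then replaces the Marchenko–Pastur calculations. If $\eta$ is the limiting ratio of the dimension to the per-task sample size, the proof also shows that the optimal BaMAML constant is exactly $\max\{1,\eta\}$, against $1+\eta$ for MAML.

## 1 INTRODUCTION

A meta learner uses many related tasks to find a starting point from which a new task is easy to learn. MAML (Finn et al., 2017) adapts that starting point by a gradient step. BaMAML (Grant et al., 2018; Yoon et al., 2018) treats it as a prior mean and adapts by forming a posterior.

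Chen and Chen (2022) showed that the Bayesian method has a provable advantage in linear regression. Their comparison of population risks is brief, but their sharp comparison of statistical errors is long. It splits the error of each method into six terms, and it controls averages of random matrices by truncation and covering nets. It then evaluates the BaMAML constant from the closed-form Stieltjes transform of the Marchenko–Pastur law, the derivative of that transform, and a coupled limit in two hyperparameters. This leads us to ask:

> *How much of this machinery does the advantage of BaMAML need?*

It needs very little. The BaMAML constant is a normalized ratio of the second moment of a matrix $D$ to the square of its first moment. Since $D^2\preceq D$, a lower bound on $\mathbb E\operatorname{tr}D$ is enough, and that bound takes a few lines.

### 1.1 Related Works

**Theory of meta linear regression.** The linear centroid model is due to Denevi et al. (2018), and the closed-form MAML risk appears in Gao and Sener (2020). Bai et al. (2021) found sharp constants for ridge-type meta learners, and Chen and Chen (2022) adapted their method to MAML and BaMAML. These two papers are the closest to ours. We keep their plan of conditioning on the inputs and applying the Hanson–Wright inequality. We also keep their fourth-moment argument for the constant $1+\eta$.

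The formula for the BaMAML weight as a difference of resolvents is in the appendix of Chen and Chen (2022), and our population risk argument is a shortened form of theirs. Later work surveys the comparison (Chen et al., 2022a) or studies other regimes (Chen et al., 2022b; Jin et al., 2024). We know of no other proof of it.

**Random matrix tools.** Integration by parts in a Gaussian resolvent is a standard device; see Pastur (2005). Here we need only one inequality from it, with no variance estimate and no limiting spectral law. Bounding the norm of an independent sum by a trace moment is also classical; see Tropp (2015). We prove the versions we use.

### 1.2 Our Contributions

We reprove the comparison theorem in Section 3.1 of Chen and Chen (2022), and the two theorems and the corollary in their Section 3.3. None of their lemmas is assumed. The worst-case upper bounds in their Section 3.2 are not used by these results, and we do not revisit them.

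**C1)** We determine the BaMAML constant from $D^2\preceq D$, a rank count and one integration by parts. For $\eta>1$, this turns the earlier upper bound into an equality.

**C2)** We derive the error expansion for both methods at once, from a single quadratic form. No truncation, net or cross term appears. The argument needs fewer tasks and gives a smaller remainder.

## 2 PROBLEM DEFINITION AND SOLUTIONS

This section defines the two methods and puts their losses in a common form. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|v\|_W^2=v^\top Wv$. For a $d\times d$ matrix $M$, we write $\overline{\operatorname{tr}}\,M=d^{-1}\operatorname{tr}M$.

### 2.1 Problem Setup

**Data model.** There are $T$ i.i.d. tasks. Task $\tau$ has a parameter $\theta_\tau\in\mathbb R^d$ and data
$$y_\tau=X_\tau\theta_\tau+e_\tau .$$
The $N$ rows of $X_\tau$ are i.i.d. with second moment matrix $Q_\tau$, and $e_\tau\sim\mathcal N(0,I_N)$ is independent noise.

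When discussing a single task we drop $\tau$. Subscripts $1$ and $2$ then mark its $N_1$ training rows and its $N_2=N-N_1$ validation rows. Put
$$s=N_1/N,\qquad \hat Q_k=X_k^\top X_k/N_k .$$

**Methods.** Each method $\mathcal A\in\{\mathrm{ma},\mathrm{ba}\}$ assigns a per-task loss to an initial parameter $\theta_0$. Its output $\hat\theta_0^{\mathcal A}$ minimizes the average of the $T$ losses.

- MAML, with step size $\alpha>0$, forms $\theta'=\theta_0+\frac{\alpha}{N_1}X_1^\top(y_1-X_1\theta_0)$. Its loss is $N_2^{-1}\|y_2-X_2\theta'\|^2$.
- BaMAML, with weight $\gamma>0$, uses the prior $\mathcal N(\theta_0,b^{-1}I)$, where $b=\gamma N_1$. Its loss is $-2N_2^{-1}\log p(y_2\mid y_1,X,\theta_0)$.

### 2.2 Meta Linear Regression

Define
$$P=(I+X^\top X/b)^{-1},\qquad P_1=(I+X_1^\top X_1/b)^{-1},\qquad D=P_1-P .$$
Since $X_1^\top X_1\preceq X^\top X$, we have $0\preceq P\preceq P_1\preceq I$. Hence
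$$0\preceq D\preceq I. \tag{1}$$

Table 1 lists the empirical weight matrix $\hat W$ of each method. The population weight $W_\tau$ is obtained from it by replacing each sample second moment matrix with $Q_\tau$.

*Table 1: Empirical and population weights.*

| Method | $\hat W$ | $W_\tau$ |
|---|---|---|
| MAML | $(I-\alpha\hat Q_1)\hat Q_2(I-\alpha\hat Q_1)$ | $(I-\alpha Q_\tau)Q_\tau(I-\alpha Q_\tau)$ |
| BaMAML | $P\hat Q_2P_1=\frac b{N_2}D$ | $(I+Q_\tau/(s\gamma))^{-1}Q_\tau(I+Q_\tau/\gamma)^{-1}$ |

**Proposition 1 (Common form of the losses).** *Up to a term free of $\theta_0$, each per-task loss equals*
$$N_2^{-1}(y-X\theta_0)^\top K(y-X\theta_0).$$
*Here $K$ is symmetric, it depends on the data only through $XX^\top$, and $X^\top KX/N_2=\hat W$. Moreover, $\|K\|\le(1+\alpha\|X\|^2/N_1)^2$ for MAML and $\|K\|\le1$ for BaMAML.*

We write $B=X^\top K/N_2$. This is the matrix through which the noise enters the solution.

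## 3 META-TEST RISK ANALYSIS

As in Chen and Chen (2022), the meta-test risk is taken in its form for a large adaptation sample:
$$\mathcal R^{\mathcal A}(\theta_0)=1+\mathbb E_\tau\|\theta_0-\theta_\tau\|^2_{W^{\mathcal A}_\tau}.$$
The risk of $\hat\theta_0^{\mathcal A}$ is the sum of the *optimal population risk* $\min\mathcal R^{\mathcal A}$ and the *statistical error*
$$\mathcal E^2_{\mathcal A}=\mathcal R^{\mathcal A}(\hat\theta_0^{\mathcal A})-\min\mathcal R^{\mathcal A}.$$
We treat these two terms in turn. All proofs are in the appendix.

### 3.1 Optimal Population Risk Analysis

**Assumption 1 (Bounded eigenvalues).** Every task satisfies $\underline\lambda I\preceq Q_\tau\preceq\bar\lambda I$, with $\underline\lambda>0$.

**Assumption 2 (Bounded task variance).** $\mathbb E\|\theta_\tau-\mathbb E\theta_\tau\|^2\le R^2$.

Assumption 2 is the variance bound that Chen and Chen (2022) derive from their sub-Gaussian hypothesis. We do not need the rest of that hypothesis.

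**Theorem 1 (Optimal population risks).** *Let Assumptions 1 and 2 hold, and suppose that $r^{\rm ma}:=\inf_\alpha\min\mathcal R^{\rm ma}-1>0$. Let $C_\theta\ge R$. If $\gamma>0$ satisfies*
$$\gamma\Big(C_\theta\sqrt{\bar\lambda/r^{\rm ma}}-1\Big)<\underline\lambda, \tag{2}$$
*then $\min\mathcal R^{\rm ba}<\inf_\alpha\min\mathcal R^{\rm ma}$.*

The constant $C_\theta$ of Chen and Chen (2022) is at least $R$, so (2) covers their whole range of $\gamma$.

### 3.2 Sharp Statistical Error Analysis

**Assumption 3 (Linear centroid model).** The entries of $X_\tau$ are i.i.d. $\mathcal N(0,1)$, and $\theta_\tau=\theta^*+Rd^{-1/2}z_\tau$ with $z_\tau$ independent of $X_\tau$. The entries of $z_\tau$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$.

In this model $W^{\mathcal A}_\tau=w_{\mathcal A}I$ for a scalar $w_{\mathcal A}$, so
$$\mathcal E^2_{\mathcal A}=w_{\mathcal A}\|\hat\theta_0^{\mathcal A}-\theta^*\|^2.$$
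For each method, define
$$m=\mathbb E\,\overline{\operatorname{tr}}\,\hat W,\qquad
\tilde C_0^{\mathcal A}=\frac{\mathbb E\,\overline{\operatorname{tr}}(\hat W^2)}{m^2},\qquad
\tilde C_1^{\mathcal A}=\frac{N\,\mathbb E\,\overline{\operatorname{tr}}(BB^\top)}{m^2}.$$
We will see that $\mathbb E\hat W=mI$. Thus $\tilde C_0^{\mathcal A}$ equals $\frac1d\langle(\mathbb E\hat W)^{-2},\mathbb E[\hat W^2]\rangle$, the dominating constant of Chen and Chen (2022).

**Theorem 2 (Statistical errors of MAML and BaMAML).** *Let Assumption 3 hold and fix $\alpha,\gamma>0$. Let $d/N$ and $s$ lie in fixed compact subsets of $(0,\infty)$ and $(0,1)$, respectively. There is a constant $C$, depending only on these sets and on $\alpha,\gamma,R,\kappa$, with the following property. If $d\ge2$ and $T\ge C\sqrt d$, then for either method, with probability at least $1-d^{-10}$,*
$$\mathcal E^2_{\mathcal A}=\frac{R^2}{T}w_{\mathcal A}\tilde C_0^{\mathcal A}+\frac d{TN}w_{\mathcal A}\tilde C_1^{\mathcal A}+\varrho,
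\qquad
|\varrho|\le\frac CT\Big(\frac{\log d}{\sqrt d}+\frac{d^{1/4}}{\sqrt T}\Big).$$

**Remark 1 (Relation to the original statement).** The original theorems assume $T=\Omega(d)$ and have failure probability $Td^{-10}$. Up to logarithmic factors, their remainder is $T^{-1}O(d^{-1/2}+\sqrt{d/T}+d/N)$. Theorem 2 is stronger in all three respects.

The noise constant $\tilde C_1$ is specified only in the original appendix. For MAML it agrees with ours. For BaMAML it is a different bounded expression, and the difference is absorbed by the $d/N$ term of the original remainder.

From now on, $\lim$ denotes the limit $d,N\to\infty$ with $d/N\to\eta\in(0,\infty)$ and $N_1/N\to s\in(0,1)$.

**Theorem 3 (Asymptotic dominating constants).** *Under Assumption 3, both limits $\lim\tilde C_0^{\mathcal A}$ exist, and*
$$\inf_{\alpha>0,\ s\in(0,1)}\lim\tilde C_0^{\rm ma}=1+\eta .$$
*For every $\gamma>0$,*
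$$\inf_{s\in(0,1)}\lim\tilde C_0^{\rm ba}=\max\{1,\eta\}.$$

The earlier proof sends $\gamma\to\infty$, and for $\eta>1$ it gives only the upper bound. Since $1+\eta>\max\{1,\eta\}$, the comparison follows at once.

**Corollary 1 (Comparison of the constants).** *For every $\eta>0$,*
$$\inf_{\alpha,s}\lim\tilde C_0^{\rm ma}>\inf_{\gamma,s}\lim\tilde C_0^{\rm ba}.$$

## 4 CONCLUSIONS

The proof explains why the two constants differ. The MAML weight contains a raw sample covariance matrix, whose fluctuations force a constant of at least $1+\eta$. When the training fraction is small, the rescaled BaMAML weight has eigenvalues in $[0,1]$ and trace close to $\min\{N,d\}$. It therefore behaves like a projection of that rank. Its optimal constant $\max\{1,\eta\}$ is the smallest that a weight matrix of that rank can have.

## References

Y. Bai, M. Chen, P. Zhou, T. Zhao, J. D. Lee, S. Kakade, H. Wang and C. Xiong (2021). How important is the train-validation split in meta-learning? *ICML*. arXiv:2010.05843.

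L. Chen and T. Chen (2022). Is Bayesian model-agnostic meta learning better than model-agnostic meta learning, provably? *AISTATS*, PMLR 151, 1733–1774. arXiv:2203.03059.

L. Chen, S. T. Jose, I. Nikoloska, S. Park, T. Chen and O. Simeone (2022a). Learning with limited samples: meta-learning and applications to communication systems. arXiv:2210.02515.

L. Chen, S. Lu and T. Chen (2022b). Understanding benign overfitting in gradient-based meta learning. *NeurIPS*. arXiv:2206.13482.

K. R. Davidson and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

G. Denevi, C. Ciliberto, D. Stamos and M. Pontil (2018). Learning to learn around a common mean. *NeurIPS*.

C. Finn, P. Abbeel and S. Levine (2017). Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*.

K. Gao and O. Sener (2020). Modeling and optimization trade-off in meta-learning. *NeurIPS*.

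E. Grant, C. Finn, S. Levine, T. Darrell and T. Griffiths (2018). Recasting gradient-based meta-learning as hierarchical Bayes. *ICLR*.

Y. Jin, K. Balasubramanian and D. Paul (2024). Meta-learning with generalized ridge regression: high-dimensional asymptotics, optimality and hyper-covariance estimation. arXiv:2403.19720.

L. A. Pastur (2005). A simple approach to the global regime of Gaussian ensembles of random matrices. *Ukrains'kyi Matematychnyi Zhurnal* 57(6), 790–817.

M. Rudelson and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18. arXiv:1306.2872.

J. A. Tropp (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.

J. Yoon, T. Kim, O. Dia, S. Kim, Y. Bengio and S. Ahn (2018). Bayesian model-agnostic meta-learning. *NeurIPS*.

---

# Supplementary Material

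## A Formulations and closed-form solutions

**Proof of Proposition 1.** Let $u=y-X\theta_0$.

For MAML, the validation residual is $Ju$, where $J=[-\frac\alpha{N_1}X_2X_1^\top,\ I]$. Take $K=J^\top J$. The formula for $\hat W$ follows from $JX=X_2(I-\alpha\hat Q_1)$, and $\|J\|\le1+\alpha\|X\|^2/N_1$.

For BaMAML, the prior gives $u\sim\mathcal N(0,I+XX^\top/b)$. Since $p(y_2\mid y_1)=p(y)/p(y_1)$, we may take
$$K=(I+XX^\top/b)^{-1}-\begin{pmatrix}(I+X_1X_1^\top/b)^{-1}&0\\0&0\end{pmatrix}.$$
Both terms lie between $0$ and $I$, so $\|K\|\le1$. The identity $X^\top(I+XX^\top/b)^{-1}X=b(I-P)$ and its analogue for $X_1$ give $X^\top KX=bD$. Finally,
$$bD=bP(P^{-1}-P_1^{-1})P_1=N_2P\hat Q_2P_1.\qquad\square$$

## B Optimal population risk and statistical error analysis

### B.1 Optimal population risk

**Proof of Theorem 1.** Since $s<1$, every eigenvalue of $W_\tau^{\rm ba}$ is at most $\bar\lambda(1+\underline\lambda/\gamma)^{-2}$. Evaluating the risk at $\mathbb E\theta_\tau$ gives
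$$\min\mathcal R^{\rm ba}-1\le C_\theta^2\,\bar\lambda\,(1+\underline\lambda/\gamma)^{-2}<r^{\rm ma}.$$
The last inequality is a rearrangement of (2). $\square$

### B.2 Statistical error

Assumption 3 holds throughout this section. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the quantities listed in Theorem 2.

#### B.2.1 Supporting lemmas

We quote two standard inequalities.

**Gaussian norm bound** (Davidson and Szarek, 2001, Theorem II.13). For $t\ge0$,
$$\mathbb P\big(\|X\|>\sqrt N+\sqrt d+t\big)\le e^{-t^2/2}. \tag{3}$$
In particular, every fixed moment of $\|X\|^2/N$ is $O(1)$.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). Let $\xi$ have independent entries with mean zero, variance one and sub-Gaussian norm $O(1)$. For a fixed matrix $M$ and $t\ge0$,
$$\mathbb P\big(|\xi^\top M\xi-\operatorname{tr}M|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|M\|_F^2},\frac t{\|M\|}\Big\}\Big). \tag{4}$$

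We also use a fourth-moment identity. Let $A$ be a fixed symmetric matrix and let $x_i$ be independent standard Gaussian vectors. Then $\mathbb E(x_i^\top Ax_j)^2$ equals $\operatorname{tr}(A^2)$ for $i\ne j$, and $(\operatorname{tr}A)^2+2\operatorname{tr}(A^2)$ for $i=j$. Summing over pairs of rows of $X_k$ gives
$$\mathbb E\,\overline{\operatorname{tr}}(\hat Q_kA\hat Q_kA)=\Big(1+\frac1{N_k}\Big)\overline{\operatorname{tr}}(A^2)+\frac d{N_k}(\overline{\operatorname{tr}}A)^2. \tag{5}$$

**Lemma 1 (Mean weight).** *For both methods, $m\ge c$.*

**Proof.** For MAML, independence of $X_1$ and $X_2$, together with (5) for $A=I$, gives
$$m=\mathbb E\,\overline{\operatorname{tr}}\big((I-\alpha\hat Q_1)^2\big)=(1-\alpha)^2+\alpha^2(d+1)/N_1\ge c.$$
For BaMAML, $\hat Q_2=P^{-1}\hat WP_1^{-1}$ and $\hat W\succeq0$, so
$$\overline{\operatorname{tr}}\,\hat Q_2\le(1+\|X\|^2/b)^2\,\overline{\operatorname{tr}}\,\hat W.$$
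Take expectations and use Cauchy–Schwarz, (3) and (1). This gives $1\le C\,\mathbb E(\overline{\operatorname{tr}}\,\hat W)^2\le C(b/N_2)\,m$. $\square$

**Lemma 2 (Matrix averages).** *Let $Y_1,\dots,Y_T$ be i.i.d. symmetric $d\times d$ matrices with $\mathbb E\|Y_1\|^{44}=O(1)$. Put $\delta=d^{1/4}/\sqrt T$. With probability at least $1-d^{-10}/3$,*
$$\Big\|\frac1T\sum_\tau Y_\tau-\mathbb EY_1\Big\|\le C\delta .$$

**Proof.** Let $Z_\tau=Y_\tau-\mathbb EY_\tau$, and expand $\mathbb E\operatorname{tr}[(\sum_\tau Z_\tau)^{44}]$ into products. A product in which some index occurs exactly once has mean zero. Every other product involves at most $22$ distinct indices, so there are $O(T^{22})$ of them. By Hölder's inequality, each contributes at most $d\,\mathbb E\|Z_1\|^{44}$. Therefore
$$\mathbb E\Big\|\frac1T\sum_\tau Z_\tau\Big\|^{44}=O(dT^{-22})=O(d^{-10}\delta^{44}).$$
Markov's inequality finishes the proof. $\square$

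#### B.2.2 Expansion of the statistical error

**Proof of Theorem 2.** We merge the task variation and the noise by setting
$$\xi_\tau=\begin{pmatrix}z_\tau\\ e_\tau\end{pmatrix},\qquad
G_\tau=\big[R\hat W_\tau,\ \sqrt d\,B_\tau\big],\qquad
V_\tau=G_\tau G_\tau^\top=R^2\hat W_\tau^2+dB_\tau B_\tau^\top .$$
Let $\bar W$ and $\bar V$ be the averages of $\hat W_\tau$ and $V_\tau$ over the $T$ tasks.

For an orthogonal matrix $O$, replacing $X$ by $XO$ preserves the law of $X$ and leaves $K$ unchanged. It conjugates $\hat W$ and $V$ by $O$. Their means are therefore multiples of the identity:
$$\mathbb E\hat W=mI,\qquad \mathbb EV=m^2vI,\qquad\text{where } v=R^2\tilde C_0^{\mathcal A}+\frac dN\tilde C_1^{\mathcal A}.$$

By Proposition 1, $\|\hat W\|$ and $\|V\|$ are bounded by a fixed polynomial in $\|X\|^2/N$. By (3), all their fixed moments are $O(1)$. Lemma 2 now shows that, with probability at least $1-\frac23d^{-10}$,
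$$\bar W=mI+O(\delta),\qquad \bar V=m^2vI+O(\delta) \tag{6}$$
in operator norm. Condition on inputs that satisfy (6). By Lemma 1, $v=O(1)$, and $\bar W\succeq mI/2$ once $T\ge C\sqrt d$.

The average loss is then strictly convex. Setting its gradient to zero gives
$$\hat\theta_0^{\mathcal A}-\theta^*=\bar W^{-1}\frac1T\sum_\tau\big(\hat W_\tau(\theta_\tau-\theta^*)+B_\tau e_\tau\big)=U\xi ,$$
where $\xi$ stacks the vectors $\xi_\tau$ and $U=(T\sqrt d)^{-1}\bar W^{-1}[G_1,\dots,G_T]$. By (6), the $d\times d$ matrix $UU^\top$ satisfies
$$UU^\top=\frac{\bar W^{-1}\bar V\bar W^{-1}}{Td}=\frac{vI+O(\delta)}{Td}.$$
The matrix $M=U^\top U$ has the same nonzero eigenvalues, so
$$\operatorname{tr}M=\frac{v+O(\delta)}T,\qquad \|M\|\le\|M\|_F=O\Big(\frac1{T\sqrt d}\Big).$$

The vector $\xi$ is independent of the inputs, so we may apply (4) with $t=C\|M\|_F\log d$. Outside a further event of probability at most $d^{-10}/3$,
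$$\|\hat\theta_0^{\mathcal A}-\theta^*\|^2=\xi^\top M\xi=\frac1T\Big(v+O\Big(\delta+\frac{\log d}{\sqrt d}\Big)\Big).$$
Multiplying by $w_{\mathcal A}$ proves the theorem. $\square$

#### B.2.3 Asymptotic dominating constants

**Proof of Theorem 3.** We first bound each constant from both sides at finite $d$ and $N$. The existence of the limits is checked at the end and plays no part in these bounds.

**BaMAML.** Let $n=\min\{N,d\}$. Since $\hat W$ is a deterministic multiple of $D$,
$$\tilde C_0^{\rm ba}=\frac{d\;\mathbb E\operatorname{tr}(D^2)}{(\mathbb E\operatorname{tr}D)^2}.$$
The matrix $D=X^\top KX/b$ has rank at most $n$, so $(\mathbb E\operatorname{tr}D)^2\le n\,\mathbb E\operatorname{tr}(D^2)$ by Cauchy–Schwarz. Also $D^2\preceq D$ by (1). Thus
$$\frac dn\le\tilde C_0^{\rm ba}\le\frac d{\mathbb E\operatorname{tr}D}. \tag{7}$$

Put $h=\operatorname{tr}(I-P)$. The matrices $I-P$ and $I-P_1$ lie between $0$ and $I$, and their ranks are at most $n$ and $N_1$, respectively. Hence
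$$h\le n,\qquad \operatorname{tr}D\ge h-N_1 .$$

To bound $\mathbb Eh$ from below, differentiate the resolvent:
$$\frac{\partial(XP)_{ij}}{\partial X_{ij}}=P_{jj}\Big(1-\frac{(XPX^\top)_{ii}}b\Big)-\frac{(XP)_{ij}^2}b .$$
The entries of $XP$ and these derivatives are bounded. We may therefore apply Gaussian integration by parts, $\mathbb E[X_{ij}F]=\mathbb E[\partial F/\partial X_{ij}]$, with $F=(XP)_{ij}$. Summing over $i,j$ and using $X^\top XP=b(I-P)$ gives
$$b\,\mathbb Eh=\mathbb E\big[(d-h)(N-h)\big]-\mathbb E\operatorname{tr}\big(P(I-P)\big).$$
Since $\operatorname{tr}(P(I-P))\le h\le n$, it follows that
$$(n-\mathbb Eh)^2\le\mathbb E\big[(d-h)(N-h)\big]\le(b+1)n .$$
Consequently,
$$\mathbb E\operatorname{tr}D\ge n-N_1-\sqrt{(\gamma N_1+1)n}.$$

Insert this in (7) and write $\nu=\min\{1,\eta\}$. For any fixed $\gamma$ and all sufficiently small $s$,
$$\frac\eta\nu\le\lim\tilde C_0^{\rm ba}\le\frac{\eta}{\nu-s-\sqrt{\gamma s\nu}} .$$
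The lower bound holds for every $s$. Letting $s\to0$ shows that the infimum is $\eta/\nu=\max\{1,\eta\}$.

**MAML.** Let $A=(I-\alpha\hat Q_1)^2$. Then $m=\mathbb E\,\overline{\operatorname{tr}}A$ and $\operatorname{tr}(\hat W^2)=\operatorname{tr}(\hat Q_2A\hat Q_2A)$. Apply (5) conditionally on $X_1$, and use $m^2\le\mathbb E(\overline{\operatorname{tr}}A)^2\le\mathbb E\,\overline{\operatorname{tr}}(A^2)$. This gives
$$1+\frac{d+1}{N_2}\le\tilde C_0^{\rm ma}\le\Big(1+\frac{d+1}{N_2}\Big)\frac{\mathbb E\,\overline{\operatorname{tr}}(A^2)}{(\mathbb E\,\overline{\operatorname{tr}}A)^2}.$$
For fixed $s$, (3) shows that the last ratio is $1+O(\alpha)$ as $\alpha\to0$, uniformly in the dimension. Hence
$$\inf_{\alpha>0}\lim\tilde C_0^{\rm ma}=1+\frac\eta{1-s},$$
and the infimum over $s$ is $1+\eta$.

**Existence of the limits.** By Lemma 1, it suffices to show that $\mathbb E\,\overline{\operatorname{tr}}\,\hat W$ and $\mathbb E\,\overline{\operatorname{tr}}(\hat W^2)$ converge.

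Let $S_k=X_k^\top X_k/N$, and consider a product of $\ell$ factors from $\{S_1,S_2\}$. Wick's formula expresses a Gaussian moment as a sum, over pairings, of products of covariances. It writes the expected normalized trace of our product as a finite sum of monomials $d^{\,i-1}N_1^jN_2^k/N^\ell$. The exponents count the indices left free by each pairing.

These monomials are positive, and their sum is bounded by (3). Each therefore has total degree at most zero, and so converges. Thus $\mathbb E\,\overline{\operatorname{tr}}$ of every polynomial in $S_1,S_2$ converges, which settles MAML.

For BaMAML, fix $L>(1+\sqrt\eta)^2$ and $\varepsilon\in(0,1)$. Choose a polynomial $q$ within $\varepsilon$ of $(1+x/(\gamma s))^{-1}$ on $[0,L]$. By (3), $\|X\|^2/N$ has bounded moments and exceeds $L$ with probability tending to zero. Using Cauchy–Schwarz on that event, we obtain
$$\limsup\mathbb E\big\|D-q(S_1)+q(S_1+S_2)\big\|^2\le4\varepsilon^2 .$$
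Since $\|D\|\le1$, both $\mathbb E\,\overline{\operatorname{tr}}D$ and $\mathbb E\,\overline{\operatorname{tr}}(D^2)$ are eventually within $O(\varepsilon)$ of convergent sequences. As $\varepsilon$ is arbitrary, they converge. $\square$
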